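# Sharp Threshold for the Gain from Differently Distributed Designs in Support Union Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Support union recovery is studied for $K$ linear regressions that share $s$ of $p$ features and have Gaussian designs with covariance matrices $\Sigma^{(1)},\dots,\Sigma^{(K)}$. Wang, Liang and Xing (2013) showed that joint recovery divides the sample size per task by $K$, and attributed this gain to the designs being differently distributed. We determine how far the gain can be carried when the number of tasks is large. Suppose that the covariance matrices form $L$ classes, and that within each class they lie, up to scaling, between a matrix $\Gamma$ and $\kappa\Gamma$. For Gaussian coefficients, $K\gg L\kappa\log p$, and mild growth conditions, the smallest sample size over all such designs and all estimators is asymptotic to

$$n^*=\frac{4\sqrt\kappa}{\kappa+1}\cdot\frac{s\,(\sqrt{\log p}+\sqrt{\log s})}{\omega\sqrt{KL}},$$

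where $\omega$ bounds the fraction of the response variance that is due to the signal. The lower bound needs no incoherence, no eigenvalue bound, and no independence between the designs. Consequently, no common covariance matrix gives a gain beyond order $\sqrt{K\log p}$. Differently distributed designs can give a gain of nearly $K$, and this requires $L\kappa$ to be nearly $K/\log p$.

## 1. Introduction

In the multivariate multi-response (MVMR) linear regression model, one observes

$$Y^{(k)}=X^{(k)}\beta^{*(k)}+W^{(k)},\qquad k=1,\dots,K, \tag{1}$$

where $X^{(k)}\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma^{(k)})$ rows. The goal is to find the set $S$ of the $s$ nonzero rows of $B^*=[\beta^{*(1)},\dots,\beta^{*(K)}]$.

For one task, the Lasso needs a sample size of order $s\log p$ (Wainwright, 2009). Block regularization can reduce this number. Obozinski et al. (2011) analyzed the $l_1/l_2$ penalty when all tasks use one design matrix. Negahban and Wainwright (2011) and Jalali et al. (2010) analyzed other penalties for model (1).

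Wang, Liang and Xing (2013) showed that the $l_1/l_2$-regularized Lasso in model (1) has a threshold of order $\psi(B^*,\Sigma^{(1:K)})\log(p-s)$. Their function $\psi$ is of order $s/K$ when the tasks have a common support and comparable coefficients. The gain over $s\log p$ is then a factor $K$.

They attribute this gain to the different distributions of the designs. However, their formula gives the same factor $K$ when all the $\Sigma^{(k)}$ are equal, so the gain in their theorem comes from independence. Their proof also uses a chi-square bound that is effective only when $K$ is small compared with $\log p$.

This leaves two questions. How large a gain is possible for larger $K$, if both the covariance matrices and the estimator are chosen as favorably as possible? Does it matter whether the covariance matrices differ?

### 1.1 Main Contributions

We answer both questions with a converse and a matching construction. The heterogeneity of the designs enters the threshold through one number,

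$$H=L\,\frac{(\kappa+1)^2}{4\kappa}, \tag{2}$$

and the best possible gain is of order $\sqrt{KH\log p}$. There are three consequences.

1. Among identically distributed Gaussian designs, the identity covariance is asymptotically optimal, including the constant. The competing covariance may be singular or arbitrarily ill-conditioned, and the designs may be arbitrarily dependent across tasks.
2. Under the eigenvalue condition of Wang et al. (2013), different distributions can reduce the sample size by exactly the ratio of the arithmetic mean to the geometric mean of the two eigenvalue bounds. They cannot reduce it if the tasks differ only in their correlations.
3. With enough heterogeneity, the gain $K$ survives up to an arbitrarily slowly growing factor. We find the amount of heterogeneity that this takes.

For example, let $K=s=\sqrt p$. Every identically distributed Gaussian design needs at least order $\sqrt{s\log p}$ samples per task. For suitable differently distributed designs, any $n\gg\log p$ suffices.

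### 1.2 Comparison to Previous Results

Baron et al. (2009) showed that a common support can be found from fewer than $s$ samples per task as $K\to\infty$. Park et al. (2017) gave information-theoretic conditions for designs with i.i.d. entries.

The closest results are those of Ramesh, Murthy and Tyagi (2019, 2021). For Gaussian coefficients, no noise, and $(\log s)^2\le n<s/2$, they proved that order $(s/n)^2\log p$ tasks are necessary and sufficient. They later extended the upper bound to deterministic coefficients. The slowdown from $K$ to $\sqrt{K\log p}$ for designs with i.i.d. entries is therefore their discovery.

Their lower bound concerns $\Sigma^{(k)}=I$, has an unspecified constant, and relies on the smallest eigenvalue of a standard Wishart matrix. It does not limit what other covariance matrices can achieve. We show that no common covariance matrix improves on it, that differently distributed designs do, and by exactly how much.

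Several of our ingredients are known:

- Our estimator is a normalized form of the correlation statistic of Baron et al. (2009) and Ramesh et al. (2019).
- Splitting features into buckets is standard in sparse recovery (Charikar et al., 2002).
- The boundary $\sqrt{\log p}+\sqrt{\log s}$ is familiar from variable selection in the normal means model (Butucea et al., 2018).
- The converse uses the Kantorovich inequality, Gordon's comparison theorem, and the truncated second moment method (Ingster, 1997).

### 1.3 Relationship to Randomized Sketching

The information that task $k$ carries about an active feature is governed by the leverage score of that feature among the active columns of $X^{(k)}$. Without noise, these scores are the diagonal entries of the projection onto the row space of a Gaussian sketch.

Dereziński et al. (2020) and Dereziński and Rebrova (2024) approximate the expectation of this projection by a matrix of the form $\Sigma(\Sigma+\mu I)^{-1}$, when the stable rank is large compared with $n$. We need an upper tail bound that holds for every $\Sigma$. Lemma 1 gives one, with no dependence on the dimension, the stable rank, or the condition number.

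## 2. Problem Formulation and Notations

We let $p\to\infty$ with $s\le p/2$. All parameters may depend on $p$ unless they are said to be fixed.

The support $S$ is uniform among the subsets of $\{1,\dots,p\}$ of size $s$. The entries of $B^*_S$ are i.i.d. $\mathcal N(0,1)$, and the other rows of $B^*$ are zero. The noise vectors $W^{(k)}\sim\mathcal N(0,\sigma_k^2I_n)$ are independent of each other and of $B^*$, and $\sigma_k=0$ is allowed. The collection $X=(X^{(1)},\dots,X^{(K)})$ is independent of $B^*$ and of the noise.

A *design* is a choice of positive semidefinite matrices $\Sigma^{(k)}$, noise levels $\sigma_k$, and a joint law of $X$ with the marginals specified in (1). This includes independent design matrices and a single shared design matrix.

An estimator $\widehat S$ may be randomized and may know the design. Let $R_s=\mathrm E|\widehat S\triangle S|$. Let $R_{s-1}$ be the same quantity, for the same estimator, when $S$ is uniform among the sets of size $s-1$. We call the estimator *reliable* if $R_s+R_{s-1}\to0$. The second term requires that the estimator not depend on knowing the sparsity exactly. We also give results for $P(\widehat S=S)$, which always refers to $|S|=s$.

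### 2.1 Notations

For a matrix $A$, let

$$\|A\|_{l_1/l_2}=\sum_i\Big(\sum_kA_{ik}^2\Big)^{1/2},\qquad \|A\|_{l_1/l_\infty}=\sum_i\max_k|A_{ik}|.$$

We write $\preceq$ for the semidefinite order, $A^+$ for the pseudoinverse, and $x_{jk}$ for column $j$ of $X^{(k)}$.

The $s\times K$ matrix $a$ of *leverage scores* is defined by

$$M_k=X_S^{(k)}X_S^{(k)T}+\sigma_k^2I_n,\qquad a_{ik}=x_{ik}^TM_k^+x_{ik}\in[0,1],\quad i\in S.$$

Its population counterpart is the matrix $\alpha(m)$ of *ridge leverage scores* (Alaoui and Mahoney, 2015). For $0<m<\operatorname{rank}\Sigma^{(k)}_{SS}$, let

$$\alpha_{ik}(m)=\Big(\Sigma^{(k)}_{SS}\big(\Sigma^{(k)}_{SS}+\mu_kI\big)^{-1}\Big)_{ii},$$

where $\mu_k>0$ is chosen so that $\sum_i\alpha_{ik}(m)=m$. For $m\ge\operatorname{rank}\Sigma^{(k)}_{SS}$, let $\alpha_{ik}(m)$ be the $i$th diagonal entry of the orthogonal projection onto the range of $\Sigma^{(k)}_{SS}$.

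## 3. Main Results

### 3.1 Achievability and Converse

Let $L\ge1$ be an integer, let $\kappa\ge1$, and fix $\omega\in(0,1]$. A design is *admissible* if the following conditions hold with probability tending to one over $S$.

**(H1).** The tasks can be divided into at most $L$ classes. For each class there are a matrix $\Gamma\succeq0$ and numbers $c_k>0$ such that $\Gamma\preceq c_k\Sigma^{(k)}_{SS}\preceq\kappa\Gamma$ for every task $k$ in the class.

**(H2).** For every $k$, $\ \operatorname{tr}\Sigma^{(k)}_{SS}\le\omega\big(\operatorname{tr}\Sigma^{(k)}_{SS}+\sigma_k^2\big)$.

Condition (H1) only compares the covariance matrices with one another, since $\Gamma$ is arbitrary. Condition (H2) bounds the fraction of explained variance, and is vacuous for $\omega=1$.

With $H$ as in (2), so that $L\kappa/4\le H\le L\kappa$, define

$$n^*=\frac{2s\,(\sqrt{\log p}+\sqrt{\log s})}{\omega\sqrt{KH}}.$$

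We work in the following regime.

**(P1).** $L\kappa\log p=o(K)$.

**(P2).** $L\kappa\log(sK)=o(s)$ and $n^*\to\infty$.

These conditions imply $s\to\infty$, $K\to\infty$, and

$$L\kappa\,n^*/s=O\big(\sqrt{L\kappa\log p/K}\big)=o(1). \tag{3}$$

**Theorem 1.** *Assume (P1)–(P2) and fix $v\in(0,1)$. There is an admissible design, with independent design matrices and positive definite diagonal covariance matrices, for which a reliable estimator exists whenever $n\ge(1+v)n^*$. In particular, $P(\widehat S=S)\to1$. The estimator takes $O(npK)$ operations.*

The next theorem shows that no admissible design and no estimator can do better.

**Theorem 2.** *Assume (P1)–(P2) and fix $v\in(0,1)$. The following hold for every admissible design and every estimator.*

*(a) If $n\le(1-v)n^*$, then $R_s+R_{s-1}\to\infty$.*

*(b) If $n\le(1-v)n^*$ and $\log K=o(\log p)$, then $P(\widehat S=S)\to0$. The same conclusion holds without the condition on $\log K$ if $n\le(1-v)n^*/2$.*

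The theorems are proved in Sections 4 and 5. The number $H$ arises from the following deterministic bound, proved in Appendix A.

**Proposition 1.** *If (H1) holds for $S$, then for every $m>0$,*

$$\|\alpha(m)\|_{l_1/l_2}\le m\sqrt{KH},\qquad \|\alpha(m)\|_{l_1/l_\infty}\le mL\kappa.$$

**Remark 1.** Theorem 2 is an average-case bound. Part (b) therefore gives a minimax bound over any class of matrices $B^*$ that has probability tending to one. With such probability, all tasks have the same support, all squared row norms of $B^*_S$ are $(1+o(1))K$, and all squared column norms are $(1+o(1))s$. Under the conditions of Wang et al. (2013), these matrices have $\psi$ of order $s/K$, the smallest order possible. The converse thus concerns their most favorable case.

### 3.2 Implications

**Corollary 1 (Identically Distributed Designs).** *Assume (P1)–(P2) with $L=\kappa=1$. Suppose that $\Sigma^{(k)}=\Sigma$ for all $k$, where $\Sigma\succeq0$ is arbitrary, and that (H2) holds with probability tending to one. Then reliable recovery requires*

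$$n\ge(1-o(1))\,\frac{2s\,(\sqrt{\log p}+\sqrt{\log s})}{\omega\sqrt K},$$

*and independent design matrices with $\Sigma=I$ attain this bound.*

*Proof.* Take $\Gamma=\Sigma_{SS}$ in (H1). For $L=\kappa=1$, the design of Section 4 has identity covariance. ∎

Wang et al. (2013) impose three conditions: incoherence (C1), that the eigenvalues of each $\Sigma^{(k)}_{SS}$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$ (C2), and a bound on the $l_\infty$-operator norm of its inverse (C3). We next find the best sample size that these conditions permit.

**Corollary 2 (Bounded Eigenvalues).** *Assume (P1)–(P2) with $L=1$ and $\kappa=C_{\max}/C_{\min}$. Among designs that satisfy (C2) and (H2) with probability tending to one, the smallest sample size for reliable recovery is*

$$(1+o(1))\,\frac{2\sqrt{C_{\min}C_{\max}}}{C_{\min}+C_{\max}}\cdot\frac{2s\,(\sqrt{\log p}+\sqrt{\log s})}{\omega\sqrt K}.$$

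*It is attained by a design that also satisfies (C1) and (C3). For designs in this class whose covariance matrices all have the same diagonal, Theorem 2 holds with $H$ replaced by $1$.*

*Proof.* Take $\Gamma=C_{\min}I$ in (H1). For $L=1$, the covariance matrices of Section 4 are diagonal with entries in $\{1,\kappa\}$, so they satisfy (C1)–(C3) after rescaling. The last assertion is proved at the end of Section 5. ∎

Under these conditions, heterogeneity changes only the constant. To keep a gain close to $K$, it must grow.

**Corollary 3 (Heterogeneity Needed for a Nearly $K$-fold Gain).** *Let $g\to\infty$, $g^2\log p=o(K)$, and $K\le s$. Fix $v\in(0,1)$ and set*

$$n=\Big\lfloor \frac{g\,s\log p}{K}\Big\rfloor,\qquad H_g=\frac{4K(\sqrt{\log p}+\sqrt{\log s})^2}{(\omega g\log p)^2}\asymp\frac{K}{g^2\log p}.$$

*If $H\le(1-v)H_g$, no admissible design has a reliable estimator. Some admissible design with $H\le(1+v)H_g$ has one, and it can be chosen with either $L=1$ or $\kappa=1$.*

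*Proof.* We have $n/n^*=(1+o(1))\sqrt{H/H_g}$, and (P1)–(P2) hold whenever $H\le2H_g$. Since $H_g\to\infty$, we can obtain $H=(1+v/2+o(1))H_g$ by varying either $L$ or $\kappa$ alone. Apply Theorems 1 and 2. ∎

**Remark 2.** For $\omega<1$, the usual capacity argument shows that no amount of heterogeneity improves on the rate $1/K$. Condition on the event that $S$ satisfies (H2). Each entry of $Y^{(k)}$ then has variance at most $\sigma_k^2/(1-\omega)$, so the mutual information between $S$ and the data is at most $\frac{nK}{2}\log\frac1{1-\omega}$. By Fano's inequality, $n$ must be at least of order $s\log(p/s)/K$.

## 4. Proof of Theorem 1

In the design below, each task emphasizes some of the features, and all features receive the same emphasis overall. The probability bounds that we use are stated in Appendix C.

*Construction of the design.* By (P1)–(P2), we can choose an integer $b\to\infty$ with

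$$bL\kappa=o(K),\qquad bL\kappa\log(sK)=o(s).$$

Let $J_0=\lceil(\kappa+1)b\rceil$ and $J=LJ_0\le3bL\kappa$. On the group $\mathbb Z_L\times\mathbb Z_{J_0}$, define

$$d(l,r)=\begin{cases}\kappa,& l=0,\ 0\le r<b,\\ 1,& l=0,\ b\le r<J_0,\\ 1/(Lb),& l\ne0.\end{cases}$$

Assign the $J$ group elements in cyclic order as types to the features, and likewise to the tasks. Set

$$d_{jk}=d\big(\mathrm{type}(j)-\mathrm{type}(k)\big),\qquad\Sigma^{(k)}=\operatorname{diag}(d_{1k},\dots,d_{pk}),$$

and draw the design matrices independently.

Group the tasks by the first coordinate of their type. Replacing each entry $\kappa$ by $1$ turns all covariance matrices in a class into the same matrix. Hence (H1) holds for every $S$.

Let $\bar d_1$ and $\bar d_2$ be the averages of $d$ and $d^2$ over the group. Since $b\to\infty$,

$$\bar d_1=(1+o(1))\frac{2\kappa}{L(\kappa+1)},\qquad \bar d_2=(1+o(1))\frac\kappa L,\qquad \frac{\bar d_2}{\bar d_1^{\,2}}=(1+o(1))H. \tag{4}$$

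Call $S$ *balanced* if it contains between $(1-\zeta)s/J$ and $(1+\zeta)s/J$ features of each type. We have $s/J\gg\log(sJ)$. By the hypergeometric Chernoff bound, $\zeta\to0$ can therefore be chosen so that $S$ is balanced with probability $1-o(1/s)$, for both $|S|=s$ and $|S|=s-1$.

Set $\sigma_k^2=\sigma^2=(1+\zeta)s\bar d_1(1-\omega)/\omega$. For balanced $S$ we have $\operatorname{tr}\Sigma^{(k)}_{SS}\le(1+\zeta)s\bar d_1$. Thus (H2) holds, and

$$\operatorname{tr}\Sigma^{(k)}_{SS}+\sigma^2\le(1+\zeta)s\bar d_1/\omega. \tag{5}$$

*Construction of the estimator.* By discarding samples, we may assume that $n=\lceil(1+v)n^*\rceil$. We use only the first $K'=J\lfloor K/J\rfloor=(1-o(1))K$ tasks, and all sums over $k$ in this section run to $K'$. For every feature $j$,

$$\sum_kd_{jk}=K'\bar d_1,\qquad \sum_kd_{jk}^2=K'\bar d_2=:V.$$

By (4) and (P1),

$$\kappa\sqrt{\log p}=o(\sqrt V). \tag{6}$$

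The estimator is $\widehat S=\{j:T_j>\tau\}$, where

$$T_j=\sum_k\frac{(x_{jk}^TY^{(k)})^2}{\|Y^{(k)}\|^2},\qquad\tau=K'\bar d_1+(2+v)\sqrt{V\log p}.$$

*Analysis of $S^c$.* Fix $S$ and $j\notin S$. Since $x_{jk}$ is independent of $Y^{(k)}$, the statistic $T_j$ has the law of $\sum_kd_{jk}g_k^2$, with independent standard Gaussian $g_k$. The weighted chi-square bound with $x=(1+v/2)\log p$, together with (6), gives

$$P(T_j>\tau)\le p^{-1-v/2} \tag{7}$$

for large $p$.

*Analysis of $S$.* Fix a balanced $S$ and $i\in S$. Given $B^*$, each entry of $Y^{(k)}$ has variance $D_k$ and correlation $\rho_k$ with the corresponding entry of $x_{ik}$, where

$$D_k=\sum_{j\in S}d_{jk}B_{jk}^{*2}+\sigma^2,\qquad\rho_k=B^*_{ik}\sqrt{d_{ik}/D_k}.$$

Regressing $x_{ik}$ on $Y^{(k)}$ shows that $T_i$ has the law of $\sum_kd_{ik}U_k^2$, where

$$U_k=\rho_k\chi_k+\sqrt{1-\rho_k^2}\;g_k .$$

Here $\chi_k^2$ is chi-square with $n$ degrees of freedom, $g_k$ is standard Gaussian, and all the variables $\rho_k,\chi_k,g_k$ are independent. In particular, $\mathrm EU_k^2=1+(n-1)\mathrm E\rho_k^2$.

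We first evaluate the mean. The Cauchy–Schwarz inequality gives $1\le\mathrm E[B_{ik}^{*2}/D_k]\,\mathrm E[B_{ik}^{*2}D_k]$, and

$$\mathrm E[B_{ik}^{*2}D_k]=\operatorname{tr}\Sigma^{(k)}_{SS}+\sigma^2+2d_{ik}.$$

By (5) and $\kappa=o(s\bar d_1)$, it follows that $\mathrm E\rho_k^2\ge(1-o(1))\,\omega d_{ik}/(s\bar d_1)$. Using (4) and the value of $n$, we obtain for large $p$

$$\mathrm ET_i-K'\bar d_1\ge(1-o(1))\frac{n\omega V}{s\bar d_1}\ge(2+v)\sqrt V\big(\sqrt{\log p}+\sqrt{\log s}\big).$$

Therefore

$$\mathrm ET_i-\tau\ge(2+v)\sqrt{V\log s}. \tag{8}$$

We next evaluate the fluctuations. There are $s'\ge s/(2L)$ indices $j\in S\setminus\{i\}$ with $d_{jk}\ge1$. Hence $D_k$ is at least a $\chi^2_{s'}$ variable that is independent of $B^*_{ik}$, and

$$\mathrm E\rho_k^4\le\frac{3\kappa^2}{(s'-2)(s'-4)}=O\big((L\kappa/s)^2\big).$$

Since $|U_k-g_k|\le|\rho_k|(\chi_k+|g_k|)$, relation (3) gives $\mathrm E(U_k-g_k)^4\to0$, uniformly in $i$, $k$ and balanced $S$. Thus $\mathrm EU_k^2\to1$ and $\operatorname{Var}(U_k^2)\to2$ uniformly.

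The independent centered variables $d_{ik}(\mathrm EU_k^2-U_k^2)$ are therefore at most $2\kappa$, and their total variance is $(2+o(1))V$. Bernstein's inequality, (6) and (8) give

$$P(T_i\le\tau)\le\exp\Big(-\frac{(2+v)^2\log s}{4+o(1)}\Big)\le s^{-1-v/2}. \tag{9}$$

Unbalanced supports contribute $s\cdot o(1/s)$ to the expected number of missed features. By (7) and (9), each of $R_s$ and $R_{s-1}$ is at most $p^{-v/2}+s^{-v/2}+o(1)$. ∎

## 5. Proof of Theorem 2

We first show that a constant fraction of the active features have small leverage scores. We then show that no estimator can decide reliably whether such a feature is present.

Let $N\in[1,s]$ be an integer, to be chosen later, and put

$$\Lambda=\sqrt{\log p}+\sqrt{\log N},\qquad n_N=\frac{2s\Lambda}{\omega\sqrt{KH}},\qquad\epsilon=\frac v4.$$

Then $n^*/2\le n_N\le n_s=n^*$. In the steps below we assume that $n\le(1-v)n_N$.

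*Analysis of the leverage scores.* The following lemma is proved in Appendix B.

**Lemma 1.** *Let $X\in\mathbb R^{n\times s}$ have independent $\mathcal N(0,\Sigma)$ rows and columns $x_1,\dots,x_s$, where $\Sigma\succeq0$ is arbitrary. For $\sigma\ge0$ and $\mu>0$, let $A=\Sigma(\Sigma+\mu I)^{-1}$ and $\nu=\operatorname{tr}A+\sigma^2/\mu$. Then, for every $i$,*

$$P\big(x_i^T(XX^T+\sigma^2I)^+x_i>A_{ii}\big)\le2\exp\Big(-\frac{(\sqrt\nu-\sqrt n-3)_+^2}{20}\Big).$$

For a fixed $S$ that satisfies (H2), the lemma implies that for every $m>0$,

$$P\big(a_{ik}>\alpha_{ik}(\omega m)\big)\le\pi(m):=2\exp\Big(-\frac{(\sqrt m-\sqrt n-3)_+^2}{20}\Big). \tag{10}$$

To see this, suppose first that $\omega m<\operatorname{rank}\Sigma^{(k)}_{SS}$. Then $\omega m\le\operatorname{tr}\Sigma^{(k)}_{SS}/\mu_k$, so (H2) gives $\sigma_k^2/\mu_k\ge(1-\omega)m$. Hence $\nu\ge m$.

Otherwise, let $\Pi$ be the projection onto the range of $\Sigma^{(k)}_{SS}$. Almost surely $x_{ik}=X_S^{(k)}\Pi e_i$, and $X_S^{(k)T}M_k^+X_S^{(k)}\preceq I$. Hence $a_{ik}\le\Pi_{ii}=\alpha_{ik}(\omega m)$ almost surely.

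Given $\eta>0$, we call a feature $i\in S$ *weak* if

$$\max_ka_{ik}\le\eta\qquad\text{and}\qquad\Big(\sum_ka_{ik}^2\Big)^{1/2}\le2(1-\epsilon)\Lambda. \tag{11}$$

**Lemma 2.** *There is a deterministic sequence $\eta\to0$ such that, with probability tending to one over $(X,S)$, at least $\epsilon s/2$ features are weak.*

*Proof.* Fix $S$ satisfying (H1)–(H2). All bounds below are uniform in such $S$.

Let $m=(1-2\epsilon)n_N$. Almost surely there is a smallest integer $r\ge0$ with $a_{ik}\le\alpha_{ik}(2^r\omega m)$. Consequently,

$$a_{ik}\le\alpha_{ik}(\omega m)+\sum_{r\ge0}\alpha_{ik}(2^{r+1}\omega m)\,\mathbf 1\{a_{ik}>\alpha_{ik}(2^r\omega m)\}.$$

By Jensen's inequality, (10) and Proposition 1, the $r$th matrix in the sum has expected $l_1/l_2$ norm at most

$$\sqrt{\pi(2^rm)}\;2^{r+1}\omega m\sqrt{KH}.$$

We have $m\to\infty$ and $n/m\le(1-4\epsilon)/(1-2\epsilon)<1$. Hence, for large $p$, $\pi(2^rm)\le2\exp(-c\,2^rm)$ for all $r$, where $c>0$ depends only on $v$. Summing over $r$ and using Markov's inequality, we get

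$$\|a\|_{l_1/l_2}\le\|\alpha(\omega m)\|_{l_1/l_2}+o\big(m\sqrt{KH}\big)\le(1-2\epsilon+o(1))\,2s\Lambda \tag{12}$$

with probability tending to one. On this event, at most $(1-\epsilon+o(1))s$ features violate the second condition in (11).

Next let $m_1=(\sqrt n+3+\sqrt{40\log K})^2$, so that $\pi(m_1)=2/K^2$. Since $a_{ik}\le1$, Proposition 1, (3) and (P2) give

$$\mathrm E\|a\|_{l_1/l_\infty}\le m_1L\kappa+2s/K=o(s).$$

Choose $\eta\to0$ so that this bound is at most $\eta^3s$. With probability at least $1-\eta$, at most $\eta s$ features violate the first condition in (11). The lemma follows. ∎

This proof uses only the marginal law of each $X^{(k)}$, which is why the designs may be dependent.

*Change of measure.* We now fix $X$, and write $P_S$ for the conditional law of the responses when the support is $S$. Under $P_S$, the vectors $Y^{(k)}$ are independent with laws $\mathcal N(0,M_k)$.

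For $i\in S$ and $t\in[0,1]$, let $Q_{S,i}^t$ be the law obtained when the coefficients in row $i$ have variance $1-t$. Thus $Q^0_{S,i}=P_S$ and $Q^1_{S,i}=P_{S\setminus i}$.

Put $u_{ik}=(M_k^+)^{1/2}x_{ik}$. Then

$$\|u_{ik}\|^2=a_{ik},\qquad\sum_{j\in S}u_{jk}u_{jk}^T\preceq I. \tag{13}$$

Under $Q^t_{S,i}$, the vector $Y^{(k)}$ lies in the range of $M_k$. On this range, $(M_k^+)^{1/2}Y^{(k)}$ has covariance $I-t\,u_{ik}u_{ik}^T$.

**Lemma 3.** *For large $p$ the following holds. Let $i$ be weak, and let $t,t'\in[0,1]$ and $q>1$ satisfy $|t-t'|\Lambda=\sqrt{\log q}$. Then*

$$Q^t_{S,i}\Big(\frac{dQ^t_{S,i}}{dQ^{t'}_{S,i}}>q^{1-\epsilon}\Big)\le\frac{8}{\epsilon^2\log q}.$$

*Proof.* After whitening, the two laws differ in the variance of at most one coordinate per task. Under $Q^t_{S,i}$, the log-likelihood ratio has the law of

$$\frac12\sum_k\big(\delta_kg_k^2-\log(1+\delta_k)\big),\qquad 1+\delta_k=\frac{1-ta_{ik}}{1-t'a_{ik}},$$

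with independent standard Gaussian $g_k$. By (11), $\max_k|\delta_k|=O(\eta)$ and

$$\sum_k\delta_k^2\le4(1+O(\eta))(1-\epsilon)^2\log q.$$

The mean is therefore at most $(1+O(\eta))(1-\epsilon)^2\log q\le(1-3\epsilon/2)\log q$. The variance is $\frac12\sum_k\delta_k^2\le2\log q$. Chebyshev's inequality completes the proof. ∎

Take $t=\sqrt{\log N}/\Lambda$ and write $Q_{S,i}=Q^t_{S,i}$. We apply Lemma 3 with $t'=1$ and with $t'=0$. Uniformly over weak $i$ and events $E$,

$$Q_{S,i}(E)\le p^{1-\epsilon}P_{S\setminus i}(E)+o(1), \tag{14}$$

$$Q_{S,i}(E)\le N^{1-\epsilon}P_S(E)+o(1)\quad\text{if }N\to\infty. \tag{15}$$

We also use a counting bound. Since $\binom p{s-1}/\binom ps=s/(p-s+1)\le2s/p$, every nonnegative function $\varphi$ satisfies

$$\binom ps^{-1}\sum_{|S|=s}\sum_{i\in S}\varphi(S\setminus i,i)\le\frac{2s}{p}\binom p{s-1}^{-1}\sum_{|S'|=s-1}\sum_{i\notin S'}\varphi(S',i). \tag{16}$$

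*Proof of part (a).* Take $N=s$. For weak $i$, (14) and (15) give

$$1=Q_{S,i}(i\notin\widehat S)+Q_{S,i}(i\in\widehat S)\le s^{1-\epsilon}P_S(i\notin\widehat S)+p^{1-\epsilon}P_{S\setminus i}(i\in\widehat S)+o(1).$$

Sum over the weak features and average over $(X,S)$. By Lemma 2 and (16), for large $p$,

$$\epsilon s/3\le s^{1-\epsilon}R_s+2s\,p^{-\epsilon}R_{s-1}.$$

Hence $R_s+R_{s-1}\ge\epsilon s^\epsilon/6\to\infty$.

*Proof of part (b).* For the second assertion we take $N=1$, since $n_1\ge n^*/2$.

For the first assertion we take $N=\lceil s/K^2\rceil$. Then $\sqrt{\log N}\ge\sqrt{\log s}-\sqrt{2\log K}$, so $n_N=(1-o(1))n^*$. Along any subsequence on which $N$ is bounded, we can use $N=1$ with the same conclusion.

After decreasing $v$ and passing to subsequences, we may thus assume that $n\le(1-v)n_N$, that $N-1\le s/K^2$, and that either $N=1$ or $N\to\infty$.

We claim that, on the event of Lemma 2, there is a set $I$ of at least $\epsilon s/3$ weak features such that

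$$P_S(E)\le\frac1{|I|}\sum_{i\in I}Q_{S,i}(E)+o(1) \tag{17}$$

uniformly over events $E$. For $N=1$ this is immediate, because $Q_{S,i}=P_S$.

Suppose that $N\to\infty$, and let $F_{ij}=\sum_k(u_{ik}^Tu_{jk})^2$. Join two distinct weak features when $F_{ij}>\eta$. By (13),

$$\sum_jF_{ij}\le\sum_ka_{ik}\le K\eta,$$

so this graph has maximum degree at most $K$. It can be properly colored with $K+1$ colors. The color classes with fewer than $N$ members contain at most $(K+1)s/K^2=o(s)$ features in total. Let $I$ be the union of the other classes.

Consider one such class $C$. For $i\in C$, let

$$\ell_i=\frac{dQ_{S,i}}{dP_S},\qquad\tilde\ell_i=\ell_i\,\mathbf 1\{\ell_i\le N^{1-\epsilon}\}.$$

Under $P_S$ we have $\mathrm E\tilde\ell_i^{\,2}\le N^{1-\epsilon}$, and $\mathrm E\tilde\ell_i=1-o(1)$ by Lemma 3.

For $0\preceq A,A'\prec I$, the product of the likelihood ratios of $\mathcal N(0,I-A)$ and $\mathcal N(0,I-A')$ with respect to $\mathcal N(0,I)$ has mean $\det(I-AA')^{-1/2}$. Therefore, for distinct $i,j\in C$,

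$$\mathrm E\tilde\ell_i\tilde\ell_j\le\mathrm E\ell_i\ell_j=\prod_k\big(1-t^2(u_{ik}^Tu_{jk})^2\big)^{-1/2}\le e^{F_{ij}}\le e^\eta.$$

The average $\tilde\ell_C=|C|^{-1}\sum_{i\in C}\tilde\ell_i$ consequently satisfies

$$\mathrm E(\tilde\ell_C-1)^2\le N^{-\epsilon}+e^\eta-1+o(1)=o(1).$$

It follows that

$$P_S(E)\le\mathrm E[\tilde\ell_C\mathbf 1_E]+o(1)\le\frac1{|C|}\sum_{i\in C}Q_{S,i}(E)+o(1).$$

Averaging over the classes with weights $|C|/|I|$ proves (17).

Now apply (17) and (14) to $E=\{\widehat S=S\}$. On the event of Lemma 2,

$$P_S(\widehat S=S)\le\frac{3p^{1-\epsilon}}{\epsilon s}\sum_{i\in S}P_{S\setminus i}(\widehat S=S)+o(1).$$

For fixed $S'$, the events $\{\widehat S=S'\cup\{i\}\}$ with $i\notin S'$ are disjoint. Averaging over $(X,S)$ and using (16), we obtain

$$P(\widehat S=S)\le6p^{-\epsilon}/\epsilon+o(1)\to0.\qquad∎$$

*The case of equal diagonals in Corollary 2.* Here $H$ is a constant. We repeat the proof with $n_N$ multiplied by $\sqrt H$. We still have $m=o(s)$, and only the second inequality in (12) needs a new argument. By (C2),

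$$\omega m=\sum_i\alpha_{ik}(\omega m)\ge\frac{\operatorname{tr}\Sigma^{(k)}_{SS}}{C_{\max}+\mu_k},\qquad\operatorname{tr}\Sigma^{(k)}_{SS}\ge sC_{\min}.$$

Hence $\mu_k\ge(1-o(1))\operatorname{tr}\Sigma^{(k)}_{SS}/(\omega m)$, and

$$\alpha_{ik}(\omega m)\le\frac{\Sigma^{(k)}_{ii}}{\mu_k}\le(1+o(1))\,\omega m\,\frac{\Sigma^{(k)}_{ii}}{\operatorname{tr}\Sigma^{(k)}_{SS}}.$$

The last fraction does not depend on $k$ and sums to one over $i\in S$. Thus $\|\alpha(\omega m)\|_{l_1/l_2}\le(1+o(1))\,\omega m\sqrt K$, which gives (12). ∎

## 6. Conclusions

With many tasks, the best sample size for support union recovery under Gaussian designs is determined by how much the covariance matrices differ. The explanation that Wang et al. (2013) offered for the gain $K$ is not needed in their regime, but it becomes correct when $K\gg\log p$. Identically distributed designs then give a gain of at most order $\sqrt{K\log p}$, and heterogeneity multiplies the best gain by $\sqrt H$.

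The threshold is exact for the expected number of errors throughout (P1)–(P2). For the probability of exact recovery, it is exact when $\log K=o(\log p)$, and otherwise we determine it only within a factor of two. The converse applies to the block regularized Lasso, but the matching estimator is a block thresholding rule. We have not shown that the Lasso itself attains the threshold.

## Appendix A. Proof of Proposition 1

Fix a class $\mathcal K$ with reference matrix $\Gamma$, and let $h=(\kappa+1)^2/(4\kappa)$. We show that

$$\sum_i\Big(\sum_{k\in\mathcal K}\alpha_{ik}^2\Big)^{1/2}\le m\sqrt{h|\mathcal K|},\qquad\sum_i\max_{k\in\mathcal K}\alpha_{ik}\le\kappa m, \tag{18}$$

where $\alpha_{ik}=\alpha_{ik}(m)$. All matrices in the class have the same range as $\Gamma$. If $m\ge\operatorname{rank}\Gamma$, then $\alpha_{ik}$ does not depend on $k\in\mathcal K$, and (18) is immediate.

Suppose that $m<\operatorname{rank}\Gamma$. The function $f(x)=1-(1+x)^{-1}$ is operator monotone on $[0,\infty)$. Rescale $\Gamma$ so that $\operatorname{tr}f(\Gamma)=m$, and put $\gamma_i=f(\Gamma)_{ii}$.

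For $k\in\mathcal K$, let $\Sigma'=\Sigma^{(k)}_{SS}/\mu_k$. Then $\alpha_{ik}=f(\Sigma')_{ii}$ and $\operatorname{tr}f(\Sigma')=m$. By (H1), there is $\theta>0$ with $\theta\Gamma\preceq\Sigma'\preceq\kappa\theta\Gamma$. Since $\operatorname{tr}f(c\Gamma)$ is strictly increasing in $c$, we have $\theta\le1\le\kappa\theta$.

Concavity of $f$, together with $f(0)=0$, and operator monotonicity give

$$\theta f(\Gamma)\preceq f(\theta\Gamma)\preceq f(\Sigma')\preceq f(\kappa\theta\Gamma)\preceq\kappa\theta f(\Gamma).$$

Thus $\theta\gamma_i\le\alpha_{ik}\le\kappa\theta\gamma_i\le\kappa\gamma_i$. This proves the second bound in (18), and shows that rows with $\gamma_i=0$ can be omitted.

As in the proof of the Kantorovich inequality, divide $(\alpha_{ik}-\theta\gamma_i)(\kappa\theta\gamma_i-\alpha_{ik})\ge0$ by $\gamma_i$ and sum over $i$. This gives

$$\sum_i\frac{\alpha_{ik}^2}{\gamma_i}\le m\big((1+\kappa)\theta-\kappa\theta^2\big)\le mh.$$

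By the Cauchy–Schwarz inequality,

$$\sum_i\Big(\sum_{k\in\mathcal K}\alpha_{ik}^2\Big)^{1/2}\le\Big(\sum_i\gamma_i\Big)^{1/2}\Big(\sum_{k\in\mathcal K}\sum_i\frac{\alpha_{ik}^2}{\gamma_i}\Big)^{1/2}\le m\sqrt{h|\mathcal K|}.$$

Finally, sum (18) over the classes and use $\sum_{\mathcal K}\sqrt{|\mathcal K|}\le\sqrt{KL}$. ∎

## Appendix B. Proof of Lemma 1

Dividing $X$ and $\sigma$ by $\sqrt\mu$, we may assume that $\mu=1$. Write $e=e_i$, $\alpha=A_{ii}$, $M=XX^T+\sigma^2I$, and $X=G\Sigma^{1/2}$, where $G$ has i.i.d. standard Gaussian entries. If $\alpha=0$, then $x_i=0$ almost surely. We therefore assume that $\alpha>0$.

*Reduction to a min-max problem.* For $w$ in the set $\mathcal W=\{w\in\operatorname{range}\Sigma:\|w\|^2\le\alpha\}$, put

$$z(w)=\Sigma^{1/2}(w-e),\qquad r(w)=\sqrt{\alpha-\|w\|^2}.$$

Define

$$\Phi=\min_{\|u\|=1}\ \max_{w\in\mathcal W}\ \big[u^TGz(w)+\sigma r(w)\big].$$

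Suppose that $\Phi\ge0$. For each unit vector $u$, there is then $w\in\mathcal W$ with

$$u^Tx_i\le u^TXw+\sigma r(w)\le\sqrt{\alpha\,u^TMu},$$

where the last step is the Cauchy–Schwarz inequality. By homogeneity, $u^Tx_i\le\sqrt{\alpha\,u^TMu}$ for every $u$. Taking $u=M^+x_i$ gives $x_i^TM^+x_i\le\alpha$. It therefore suffices to bound $P(\Phi<0)$.

The map $z$ is affine and injective on $\mathcal W$, so $r$ is a continuous function of $z$ on the compact set $z(\mathcal W)$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^s$ be independent standard Gaussian vectors. Gordon's theorem and the bound $g^Tu\ge-\|g\|$ give

$$P(\Phi<0)\le2P\Big(\max_{w\in\mathcal W}\big[h^Tz(w)-\|g\|\,\|z(w)\|+\sigma r(w)\big]\le0\Big). \tag{19}$$

*Choice of $w$.* The quadratic function $\|w\|^2+\|\Sigma^{1/2}(w-e)\|^2$ is minimized at $w=Ae$, where its value is $\alpha$. Hence, for $w=Ae+\delta\in\mathcal W$,

$$\|z(w)\|^2=r(w)^2+\delta^T(I+\Sigma)\delta. \tag{20}$$

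Take $\delta=t(I+\Sigma)^{-1}\Sigma^{1/2}h$, where $t>0$ solves

$$\|Ae+\delta\|^2+t^2\sigma^2=\alpha.$$

Such a $t$ exists almost surely, because the left side equals $e^TA^2e<\alpha$ at $t=0$ and tends to infinity with $t$. Then $w\in\mathcal W$ and $r(w)=t\sigma$.

Let $\xi=(h^TAh+\sigma^2)^{1/2}$. By (20), $\|z(w)\|=t\xi$. Also $z(w)=z_0+tAh$, where $z_0=\Sigma^{1/2}(A-I)e$ is deterministic and nonzero. Since $\|Ah\|\le\xi$, we have $\|z_0\|\le2t\xi$.

With $\bar z=z_0/\|z_0\|$, the bracket in (19) equals

$$h^Tz_0+t\xi^2-t\xi\|g\|\ \ge\ t\xi\,\Psi,\qquad\Psi:=\xi-2|h^T\bar z|-\|g\|.$$

Thus $P(\Phi<0)\le2P(\Psi\le0)$.

*Evaluation of $\Psi$.* The function $\xi$ is $1$-Lipschitz in $h$, and $\mathrm E\xi^2=\nu$. Its variance is at most one, so $\mathrm E\xi\ge\sqrt\nu-1$. Therefore $\mathrm E\Psi\ge\sqrt\nu-\sqrt n-3$. Since $\Psi$ is $\sqrt{10}$-Lipschitz in $(h,g)$, Gaussian concentration completes the proof. ∎

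## Appendix C. Probability Bounds

*Gordon's theorem* (Gordon, 1988; in this form, Thrampoulidis et al., 2014, Theorem II.1(i)). Let $\mathcal U$ and $\mathcal Z$ be compact, let $\phi$ be continuous on $\mathcal U\times\mathcal Z$, and let $G,g,h$ have i.i.d. standard Gaussian entries. For every real $c$,

$$P\Big(\min_{u\in\mathcal U}\max_{z\in\mathcal Z}\big[u^TGz+\phi(u,z)\big]<c\Big)\le2P\Big(\min_{u\in\mathcal U}\max_{z\in\mathcal Z}\big[\|u\|h^Tz+\|z\|g^Tu+\phi(u,z)\big]\le c\Big).$$

No convexity is required.

*Gaussian concentration* (Boucheron et al., 2013). If $\Psi$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\Psi\le c^2$ and $P(\Psi\le\mathrm E\Psi-y)\le e^{-y^2/(2c^2)}$ for $y\ge0$.

*Bernstein's inequality* (Boucheron et al., 2013). If $\xi_k\le c$ are independent and centered, with total variance at most $V_0$, then for $y>0$,

$$P\Big(\sum_k\xi_k\ge y\Big)\le\exp\Big(-\frac{y^2}{2(V_0+cy/3)}\Big).$$

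*Weighted chi-square bound* (Laurent and Massart, 2000, Lemma 1). For $d_k\ge0$, independent standard Gaussian $g_k$, and $x>0$,

$$P\Big(\sum_kd_k(g_k^2-1)\ge2\|d\|_2\sqrt x+2\|d\|_\infty x\Big)\le e^{-x}.$$

*Hypergeometric Chernoff bound* (Hoeffding, 1963). If $Z$ is hypergeometric and $0<\zeta\le1$, then $P(|Z-\mathrm EZ|\ge\zeta\,\mathrm EZ)\le2e^{-\zeta^2\mathrm EZ/3}$.
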